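# Short Proofs of Optimality for the Bayes Mirror Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Lin and Liu (2026) introduced a mirror statistic that uses prior information. Their main result says that it is Bayes-optimal in a general class and has a strictly better Hamming error rate than the sign-sum statistic under correlated designs. We give short, self-contained proofs of both parts. Bayes-optimality needs only a variance bound, so exponential decay of correlations can be relaxed to vanishing average correlation. For the Hamming rate, we show that thresholding the statistic at $\log 2$ is almost the Bayes rule. This replaces a geometric analysis of 24 cases by one Gaussian formula and gives the exact exponent, where only an upper bound was known. Counterexamples show that some stronger readings of the original statements are false.

**Keywords:** data-splitting, mirror statistic, Bayes risk, Hamming error, Rare/Weak model

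## 1 Introduction

A feature selection procedure returns a set $\widehat S\subseteq\{1,\dots,p\}$. If $S_0$ is the set of null features, its false discovery proportion and false discovery rate are

$$\mathrm{FDP}=\frac{|\widehat S\cap S_0|}{|\widehat S|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$

Benjamini and Hochberg (1995) control the FDR using $p$-values. Knockoffs (Barber and Candès, 2015) and data-splitting (Dai et al., 2023) instead use statistics that are symmetric about zero under the null.

### 1.1 Controlling FDR through symmetry

Given statistics $M_1,\dots,M_p$, let $N_+(t)=\#\{j:M_j>t\}$ and $N_-(t)=\#\{j:M_j<-t\}$. At level $q\in(0,1)$, the SeqStep rule selects $\{j:M_j>T\}$, where

$$T=\min\{t\ge0:N_-(t)\le qN_+(t)\}.$$

The counts are right-continuous and integer-valued. The selection is therefore the same as with the usual condition $N_-(t)/(N_+(t)\vee1)\le q$ over $t>0$.

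### 1.2 Comparing power through ranking and testing

Li and Fithian (2021) and Spector and Fithian (2022) view knockoffs as a guessing game, in which guesses should be ordered by their chance of being correct. Spector and Fithian prove optimality by replacing signs with their conditional means, a step that we also take. They use different statistics to maximize discoveries and true discoveries.

Guo, Lin and Liu (2026), henceforth GLL, bring this view to data-splitting and obtain a statistic $M^\star$. We take their main theorem to be the optimality of $M^\star$, which they state in two parts.

- Their Proposition 2.2 asserts Bayes-optimality. Its proof uses an exponential inequality for dependent sequences (Doukhan and Neumann, 2007) and a union bound over prefixes of the ranking.
- Their Proposition 3.2 gives the strict power gain in the Rare/Weak model of Donoho and Jin (2004). Its proof follows the geometric method of Ke et al. (2024). It treats six regions under four signal configurations for positive correlation, and leaves negative correlation as similar.

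We know of no other proofs of these results.

### 1.3 Our contribution

- *Bayes-optimality from second moments:* We use only the Glivenko–Cantelli argument with a variance bound. Dai et al. (2023) and GLL use that argument for FDR control, and we show that it also gives optimality.
- *Hamming error without rejection regions:* Lemma 3.1 reduces the error of $M^\star$ to a Bayes risk and the chance of one wrong sign. All four Rare/Weak propositions of GLL follow. The reduction is the new step. Evaluating Hamming risks through two-point tests is standard (Jin et al., 2014; Butucea et al., 2018).
- *Scope of the statements:* GLL's optimality inequality contains a supremum over a slack $\epsilon$. We prove that inequality. For each fixed $\epsilon$, we show that the comparison holds for discoveries and can fail for true discoveries. Their FDR proposition needs a different hypothesis, which we supply.

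### 1.4 Notation and outline

The parameter $\theta$ is drawn from a prior. It determines the null set $S_0$, its complement $S_1$, and $p_1=|S_1|$. Probabilities average over the prior and the data unless we condition explicitly. Limits are as $p\to\infty$. We write $L_p$ for any factor $p^{o(1)}$ and $\Phi$ for the standard normal distribution function.

Section 2 treats Bayes-optimality and Section 3 treats Hamming error. Assumptions, theorems and propositions carry the numbers of their counterparts in GLL. Appendix A contains the proofs, which use no result of GLL. Appendix B contains the counterexamples.

## 2 Bayes-optimal Mirror Statistic

### 2.1 Mirror statistics as ranked guesses

Let $D^{(1)}$ be the first half of the data. For each feature, the second half gives a pair $\mathbf s_j=(s_j,\tilde s_j)$ of distinct values, a summary statistic and its mirror. Given $\theta$, the collection of pairs is independent of $D^{(1)}$.

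The ranking data are $D_j=(D^{(1)},\{s_j,\tilde s_j\})$, with the pair unordered. From $D_j$, the analyst guesses which value is $s_j$ and computes a score $\eta_j\ge0$. Put $r_j=1$ if the guess is correct and $r_j=-1$ otherwise, and define

$$M_j=r_j\eta_j. \tag{1}$$

This class includes statistics that use only part of $D_j$.

The two-stage procedure sorts the features by decreasing score. It finds the longest prefix with at most $q$ times as many wrong guesses as correct ones, and selects the correct guesses in it.

**Theorem 2.1.** *If the scores are positive and distinct, the two-stage procedure is SeqStep applied to (1).*

Indeed, the prefixes are the sets $\{j:\eta_j>t\}$ with $t\ge0$. Such a set contains $N_+(t)$ correct guesses and $N_-(t)$ wrong ones.

**Assumption 2.1 (Exchangeability).** Given $\theta$, we have $(s_j,\tilde s_j)\overset d=(\tilde s_j,s_j)$ for every $j\in S_0$.

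Swapping the pair preserves $D_j$ and negates $r_j$. Hence, for bounded $g$,

$$\mathbb E[r_j\,g(D_j)\mid\theta,D^{(1)}]=0\qquad(j\in S_0). \tag{2}$$

The maximal correlation $\rho_{\max}$ of two variables is the supremum of the correlations between square-integrable functions of them. Let $\kappa=p^{-2}\sum_{i,j}\rho_{\max}(\mathbf s_i,\mathbf s_j)$. Expanding the variance gives

$$\operatorname{Var}\sum_j g_j(\mathbf s_j)\le\kappa p^2\max_j\operatorname{Var}g_j(\mathbf s_j). \tag{3}$$

Write $\kappa(\theta)$ and $\kappa(D^{(1)})$ for $\kappa$ computed under the respective conditional laws.

**Assumption 2.2.** $\kappa(\theta)\to0$ in probability.

**Assumption 2.3.** $\kappa(D^{(1)})\to0$ in probability.

Both are weaker than GLL's versions. They require a polynomial rate in the first. In the second they require the bound $\alpha^{|i-j|}$, with $\alpha<1$, after a permutation, which gives $\kappa(D^{(1)})=O_P(1/p)$.

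Let $R(M,q)=|\widehat S|$ be the number of SeqStep discoveries.

**Proposition 2.1 (FDP control).** *Under Assumptions 2.1 and 2.2, the number of false discoveries is at most $qR(M,q)+o_P(p)$. In particular, $\mathrm{FDP}\le q+o_P(1)$ if $\mathbb P(R(M,q)\ge cp)\to1$ for some $c>0$.*

GLL assume instead that some fixed threshold has FDP at most $q$ with probability tending to one. Example B.4 shows that this is not sufficient.

### 2.2 Optimality of the posterior ranking

Let $r_j^\star$ be the sign obtained by guessing the value that is more probable given $D_j$. Define

$$m_j=\mathbb E[r_j^\star\mid D_j]\in[0,1],\qquad \eta_j^\star=\log\frac{1+m_j}{1-m_j},\qquad M_j^\star=r_j^\star\eta_j^\star.$$

Whether another guess agrees with this one is determined by $D_j$. So every statistic of the form (1) satisfies

$$\mathbb E[r_j\mid D_j]=\pm m_j\le m_j. \tag{4}$$

GLL work with continuous mirror statistics without ties (their Appendices A.1 and A.2). Accordingly, we take the $\eta_j^\star$ to be almost surely positive and distinct. Parts (b) and (c) below use only positivity, which cannot be dropped (Example B.3).

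Let $\mathrm{TPP}(M,q)=|\widehat S\cap S_1|/p_1$. GLL denote this quantity by $\beta(M,q)$.

**Proposition 2.2 (Bayes-optimality).** *Suppose Assumptions 2.1 and 2.3 hold. Let $M$ be any statistic of the form (1), and fix $0<\epsilon<1-q$.*

*(a) We have $R(M^\star,q+\epsilon)\ge R(M,q)-o_P(p)$.*

*(b) Suppose $p_1/p\ge\gamma>0$, and put*

$$J_\epsilon=\mathrm{TPP}(M^\star,q+\epsilon)-\mathrm{TPP}(M,q),\qquad c_\epsilon=\frac{2(1-q-\epsilon)}{\gamma(1-q)}.$$

*Then $\liminf_p\mathbb EJ_\epsilon\ge-c_\epsilon$. Consequently,*

$$\sup_{0<\epsilon<1-q}\ \liminf_{p\to\infty}\ \mathbb EJ_\epsilon\ge0. \tag{5}$$

*(c) If Assumption 2.2 also holds in (b), then $J_\epsilon\ge-c_\epsilon-o_P(1)$. Thus (5) holds for $J_\epsilon$ itself, with the lower limit taken in probability.*

**Remark 2.1.** GLL state (5) for $J_\epsilon$ without naming a mode of convergence. Parts (b) and (c) cover expectation and probability. GLL regard Assumption 2.2 as a consequence of Assumption 2.3, but the two concern different laws. Example B.2 shows that (c) fails if Assumption 2.2 is omitted.

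Their proof also asserts $J_\epsilon\ge-o_P(1)$ for every fixed $\epsilon$. This fails even for independent features (Example B.1). Part (a) is the valid comparison for fixed $\epsilon$, and it confirms their claim that $M^\star$ makes the most rejections.

## 3 Power Analysis

Suppose the two halves follow linear models with fixed designs, a common coefficient vector $\beta$, and independent standard Gaussian noise. Both have Gram matrix $G$. Given $\beta$, their least-squares estimates $x$ and $z$ are independent $N(\beta,G^{-1})$ vectors. We assume $(G^{-1})_{jj}=\omega$ for all $j$, with $\omega$ constant.

In the Rare/Weak model, $\beta_j\in\{0,\tau_p\}$ and

$$\mathbb P(\beta_j=\tau_p)=\epsilon_p=p^{-\vartheta},\qquad\tau_p=\sqrt{2r\log p},$$

where $\vartheta\in(0,1)$ and $r>0$. The coordinates are independent unless stated otherwise.

Let $g(\cdot\mid F)$ be the conditional density of $z_j$ given information $F$ from the first half. The three statistics to be compared are

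$$M_j=\operatorname{sgn}(x_jz_j)(|x_j|+|z_j|),\qquad \widetilde M_j=\log\frac{g(z_j\mid x_j)}{g(-z_j\mid x_j)},\qquad M_j^\star=\log\frac{g(z_j\mid D^{(1)})}{g(-z_j\mid D^{(1)})}.$$

For a statistic $W$, let

$$e_W(t)=\mathbb P(\beta_j=0,\,W_j\ge t)+\mathbb P(\beta_j=\tau_p,\,W_j<t).$$

In each proposition below this does not depend on $j$. The optimal Hamming error and its exponent $f_W$ are then given by

$$\mathrm{Hamm}^\star_W=p\inf_{t>0}e_W(t)=L_p\,p^{f_W}.$$

For $v\ge0$ and $d>0$, put

$$h_v(d)=\frac{(d-v)_+^2}{4d}=\frac14\Big(\sqrt d-\frac v{\sqrt d}\Big)_+^2.$$

This function is nondecreasing in $d$ and strictly increasing for $d\ge v$. It satisfies

$$d/4-v/2\le h_v(d)\le d/4. \tag{6}$$

**Lemma 3.1 (Reduction to the Bayes risk).** *Let $(W,F)$ be $(\widetilde M,x_j)$ or $(M^\star,D^{(1)})$. Let $\mathcal B$ be the smallest error probability of any rule that decides the value of $\beta_j$ from $(F,z_j)$. For all $t>0$ and $0<\delta<1/2$,*

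$$e_W(t)\ge\max\big\{\mathcal B,\ \epsilon_p\Phi(-\tau_p/\sqrt\omega)\big\},\qquad e_W(\log2)\le\frac{\mathcal B}{1-2\delta}+\frac{\epsilon_p\,e^{-\tau_p^2/(2\omega)}}{\sqrt\delta}.$$

*The coordinates of $\beta$ may be dependent. In particular,*

$$\inf_{t>0}e_W(t)=L_p\max\{\mathcal B,\ p^{-\vartheta-r/\omega}\}. \tag{7}$$

The second term is the probability that a feature is a signal and has $z_j<0$. A term of this kind also appears in Ke et al. (2024) for signed-maximum statistics.

### 3.1 The oracle prior

**Proposition 3.1.** *We have $f_{\widetilde M}=f_M=1-\vartheta-h_\vartheta(2r/\omega)$ and*

$$\limsup_{p\to\infty}\ \mathrm{Hamm}^\star_{\widetilde M}/\mathrm{Hamm}^\star_M\le1.$$

*This also holds when the coordinates of $\beta$ are dependent.*

**Proposition 3.2 (Exact rate and strict power gain).** *Let $G$ be block diagonal with blocks $\frac12\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$, where $|\rho|<1$. Put*

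$$d_0=(1-\rho^2/2)r,\qquad d_\pm=(1\pm\rho)(3\mp\rho)r/2.$$

*Then*

$$f_{M^\star}=1-\vartheta-\min\Big\{h_\vartheta(d_0),\ \frac{d_-}4,\ \vartheta+h_{2\vartheta}(d_+),\ \frac{(1-\rho^2)r}2\Big\}. \tag{8}$$

*Consequently,*

$$f_{M^\star}\le1-\vartheta-\min\Big\{h_\vartheta(d_0),\ \frac{(1-|\rho|)(3+|\rho|)r}8\Big\}, \tag{9}$$

*with equality for $\rho\ge0$, and*

$$f_{M^\star}\le f_{\widetilde M}=f_M=1-\vartheta-h_\vartheta\big((1-\rho^2)r\big). \tag{10}$$

*The inequality in (10) is strict when $\rho\ne0$ and $r>\vartheta/(1-\rho^2/2)$.*

GLL's proposition consists of the bound (9), the comparison (10) and its strictness. Formula (8) and the equality case of (9) are additional.

### 3.2 Structured and misspecified priors

**Proposition 3.3.** *Let $G=I/2$ and $\beta_{2j-1}=\beta_{2j}$, with different pairs independent. Then*

$$f_{M^\star}=1-\vartheta-\frac{(3r-2\vartheta)_+^2}{24r}\le f_{\widetilde M}=f_M=1-\vartheta-h_\vartheta(r).$$

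**Proposition 3.4.** *Let $G=I/2$, with independent $\beta_j$. If $M^\star$ is computed from any i.i.d. working prior, then $f_{M^\star}\ge1-\vartheta-h_\vartheta(r)$.*

## 4 Discussion

Both arguments use the posterior meaning of $M^\star$. Its magnitude orders features by their conditional mean sign, which gives Bayes-optimality. Its exponential is close to one plus the posterior odds of a signal, apart from a correction controlled by $z_j$, which gives the Hamming rate.

Lemma 3.1 needs no block structure, so for other designs it remains only to evaluate a Bayes risk. We have not revisited GLL's adaptive choice of split ratio, whose optimality is already a short application of the Snell envelope.

## A Proofs

### A.1 Proof for Proposition 2.1

**Lemma A.1.** *Let $a_j\in[-2,2]$ and $\eta_j\in[0,\infty]$ be functions of $\mathbf s_j$, and let $X(t)=\sum_{\eta_j>t}a_j$. For every integer $K\ge2$,*

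$$\mathbb E\sup_{t\in\mathbb R}|X(t)-\mathbb EX(t)|\le4p\big(K^{-1}+\sqrt{K\kappa}\big).$$

*Proof.* First suppose $a_j\ge0$. Let $\mu$ put mass $a_j$ at $\eta_j$ for each $j$. Its mean measure $\bar\mu$ has total mass at most $2p$. By (3), $\operatorname{Var}\mu(I)\le\kappa p^2$ for every fixed interval $I$.

Take the open and closed upper half-lines starting at the $k/K$-quantiles of $\bar\mu$, for $1\le k<K$, together with $\emptyset$ and $[0,\infty]$. Every upper half-line is nested between two of these at most $2K$ sets, whose $\bar\mu$-masses differ by at most $2p/K$. So the supremum is at most $2p/K+\max_I|\mu(I)-\bar\mu(I)|$, where $I$ ranges over these sets.

Bounding the squared maximum by the sum of squares shows that the maximum has mean at most $p\sqrt{2K\kappa}$. For general $a_j$, add the bounds for the positive and negative parts. ∎

In particular, if the lemma is applied under a conditional law with $\kappa\to0$ in probability, the supremum is $o_P(p)$.

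To prove Proposition 2.1, condition on $(\theta,D^{(1)})$ and take $a_j=r_j\mathbf 1\{j\in S_0\}$. The sums $X(t)$ are centered by (2). The number of false discoveries is therefore at most

$$N_-(T)+X(T)\le qR(M,q)+o_P(p).\qquad∎$$

### A.2 Proof for Proposition 2.2

Apply Lemma A.1 given $D^{(1)}$ with $a_j=r_j-\mathbb E[r_j\mid D_j]$, once for $M$ and once for $M^\star$. The sums are centered because the scores are functions of $D_j$. Let $\Delta=o_P(p)$ be the larger of the two suprema. By (4), for all real $t$,

$$\sum_{\eta_j>t}r_j\le\sum_{\eta_j>t}m_j+\Delta,\qquad\sum_{\eta_j^\star>t}r_j^\star\ge\sum_{\eta_j^\star>t}m_j-\Delta. \tag{A.1}$$

Let $R=R(M,q)$, and let $A=\{j:\eta_j>T\}$ be the prefix used by $M$. It contains $R$ correct guesses and at most $qR$ wrong ones.

**Part (a).** We may assume $R>0$. Let $A^\star$ be the prefix of the $\eta^\star$-ranking with $|A^\star|=|A|$. It maximizes $\sum m_j$ among sets of that size, so (A.1) gives

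$$\sum_{A^\star}r_j^\star\ge\sum_Ar_j-2\Delta.$$

Hence $A^\star$ contains at least $R-\Delta$ correct guesses and at most $qR+\Delta$ wrong ones.

If $\epsilon R\ge2\Delta$, then $qR+\Delta\le(q+\epsilon)(R-\Delta)$. The prefix $A^\star$ then passes at level $q+\epsilon$, so $R(M^\star,q+\epsilon)\ge R-\Delta$. Otherwise $R<2\Delta/\epsilon$. In both cases $R(M^\star,q+\epsilon)\ge R-2\Delta/\epsilon$.

**Parts (b) and (c).** Put $\delta=1-q-\epsilon$, $m=\sum_jm_j$ and $\bar m=\mathbb E[m\mid D^{(1)}]$. By (3), $m=\bar m+o_P(p)$. Let $H$ be the event $\{\bar m\ge2\delta p\}$.

Outside $H$, the competitor makes few discoveries:

$$(1-q)R\le\sum_Ar_j\le m+\Delta\le2\delta p+o_P(p).$$

Thus $J_\epsilon\ge-R/p_1\ge-c_\epsilon-o_P(1)$ there.

On $H$, apart from an event of vanishing probability, $\sum_jr_j^\star\ge m-\Delta\ge\delta p$. The counts for $M^\star$ then satisfy

$$N_-(0)\le N_+(0)-\delta p\le(q+\epsilon)N_+(0).$$

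So $M^\star$ selects every $j$ with $r_j^\star=1$, while $M$ can select only those $j$ with $r_j=1$. Taking $t<0$ in (A.1), we obtain

$$2p_1J_\epsilon\ge\sum_{S_1}(r_j^\star-r_j)\ge-2\Delta-U,\qquad\text{where }U=\sum_{S_0}(r_j^\star-r_j).$$

The two cases together give

$$J_\epsilon\ge-c_\epsilon-\frac{\mathbf 1_HU}{2p_1}-o_P(1).$$

The $o_P(1)$ term can be taken bounded, since all the other terms are bounded. Both $H$ and $p_1$ are determined by $(\theta,D^{(1)})$, and $\mathbb E[U\mid\theta,D^{(1)}]=0$ by (2). Taking expectations gives $\liminf\mathbb EJ_\epsilon\ge-c_\epsilon$, and letting $\epsilon\uparrow1-q$ gives (5).

Finally, (3) gives $\operatorname{Var}(U\mid\theta,D^{(1)})\le4\kappa(\theta)p^2$. Under Assumption 2.2 we get $U=o_P(p)$, which proves (c). ∎

### A.3 Proof for Lemma 3.1

Let $\Lambda$ be the posterior odds of $\beta_j=\tau_p$ given $(F,z_j)$, and let $w=e^{-2\tau_pz_j/\omega}$. The density $g(\cdot\mid F)$ is a mixture of $N(0,\omega)$ and $N(\tau_p,\omega)$. Dividing $g(\pm z_j\mid F)$ by its null component, which is even, gives

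$$e^{W_j}=\frac{1+\Lambda}{1+\Lambda w}.$$

Given $(F,z_j)$, selecting $j$ is an error with probability $1/(1+\Lambda)$. Omitting it is an error with probability $\Lambda/(1+\Lambda)$. Hence $\mathcal B=\mathbb E[\min(1,\Lambda)/(1+\Lambda)]$.

For the lower bound, $e_W(t)\ge\mathcal B$ by definition. Also, $z_j\le0$ forces $W_j\le0$, so every signal with $z_j\le0$ is missed.

For the upper bound, observe that

$$W_j\ge\log2\iff\Lambda(1-2w)\ge1.$$

If $j$ is selected, then $\Lambda>1$ and the decision is the Bayes decision. If $j$ is omitted and $w\le\delta$, then $\Lambda<1/(1-2\delta)$, so $\Lambda\le\min(1,\Lambda)/(1-2\delta)$. These two cases together contribute at most $\mathcal B/(1-2\delta)$. By Markov's inequality, the remaining error is at most

$$\mathbb P(\beta_j=\tau_p,\,w>\delta)\le\frac{\epsilon_p}{\sqrt\delta}\,\mathbb E[\sqrt w\mid\beta_j=\tau_p]=\frac{\epsilon_p}{\sqrt\delta}\,e^{-\tau_p^2/(2\omega)}.$$

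Equation (7) follows by taking $\delta=1/4$ and using the Gaussian tail estimate

$$\Phi(-y\sqrt{2\log p})=L_p\,p^{-y_+^2}\qquad(y\in\mathbb R\text{ fixed}). \tag{A.2}$$

∎

### A.4 Proof for Proposition 3.1

**Lemma A.2.** *Fix $d>0$ and $a\le b$. Let $\varphi_0,\varphi_1$ be Gaussian densities with a common covariance, whose means are at squared Mahalanobis distance $2d\log p$. Then*

$$\int\min(p^{-a}\varphi_0,\,p^{-b}\varphi_1)=L_p\,p^{-b-h_{b-a}(d)}.$$

*Proof.* The variable $\ell=\log(\varphi_1/\varphi_0)$ is normal with variance $2d\log p$. Its mean is $-d\log p$ under $\varphi_0$ and $d\log p$ under $\varphi_1$. With $v=b-a$, the integral equals

$$p^{-a}\,\mathbb P_0(\ell>v\log p)+p^{-b}\,\mathbb P_1(\ell\le v\log p).$$

By (A.2), the first term decays with exponent $a+(d+v)^2/(4d)=b+(d-v)^2/(4d)$. The second decays with exponent $b+h_v(d)$, which is no larger. ∎

Let $\widetilde{\mathcal B}$ be the Bayes risk based on $(x_j,z_j)$. Given $\beta_j$, this pair is $N((\beta_j,\beta_j),\omega I)$. Lemma A.2 therefore gives

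$$\widetilde{\mathcal B}=L_p\,p^{-\vartheta-h_\vartheta(2r/\omega)}.$$

By (6), $h_\vartheta(2r/\omega)<r/\omega$, so $p^{-\vartheta-r/\omega}=o(\widetilde{\mathcal B})$. Since $\delta$ in Lemma 3.1 is arbitrary, $\inf_te_{\widetilde M}(t)=(1+o(1))\widetilde{\mathcal B}$.

The statistic $M_j$ is a function of $(x_j,z_j)$, so $e_M(t)\ge\widetilde{\mathcal B}$ for every $t$. This proves the claim about the ratio.

For the matching upper bound, the Bayes rule selects $j$ when $x_j+z_j\ge t_0$, where

$$t_0=\tau_p+\frac\omega{\tau_p}\log\frac{1-\epsilon_p}{\epsilon_p}$$

is positive for large $p$. The event $M_j\ge t_0$ implies $|x_j+z_j|\ge t_0$, so the false positive probability at most doubles. Moreover, $M_j=x_j+z_j$ when both estimates are positive. Therefore

$$e_M(t_0)\le2\widetilde{\mathcal B}+2\epsilon_p\Phi(-\tau_p/\sqrt\omega)=(2+o(1))\widetilde{\mathcal B}.\qquad∎$$

### A.5 Proof for Proposition 3.2

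Here $\omega=2/(1-\rho^2)$. Let $j'$ be the other index in the block of $j$. The estimate $x$ is sufficient for $\beta$ in the first half, and different blocks are independent. So the posterior of $\beta_j$ given $(D^{(1)},z_j)$ depends only on $V=(x_j,x_{j'},z_j)$.

Given $\beta$, the vector $V$ is Gaussian with mean $(\beta_j,\beta_{j'},\beta_j)$ and precision matrix

$$\frac12\begin{pmatrix}1&\rho&0\\\rho&1&0\\0&0&1-\rho^2\end{pmatrix}.$$

Changing $(\beta_j,\beta_{j'})$ by $\tau_p(1,c)$ moves the mean by squared Mahalanobis distance $(2-\rho^2+2\rho c+c^2)\,r\log p$. For $c=0$ this is $2d_0\log p$, and for $c=\pm1$ it is $2d_\pm\log p$.

For $a,b\in\{0,1\}$, let $g_{ab}$ be the density of $V$ when $(\beta_j,\beta_{j'})=\tau_p(a,b)$, multiplied by the prior probability of that configuration. This probability is $(1+o(1))p^{-(a+b)\vartheta}$. Then

$$\mathcal B=\int\min(g_{00}+g_{01},\ g_{10}+g_{11}).$$

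The integrand lies between the largest and the sum of the four functions $\min(g_{0a},g_{1b})$. By Lemma A.2, their integrals are $L_pp^{-E}$ with the following exponents.

| Pair | $E$ |
|---|---|
| $g_{00},\ g_{10}$ | $\vartheta+h_\vartheta(d_0)$ |
| $g_{01},\ g_{10}$ | $\vartheta+d_-/4$ |
| $g_{00},\ g_{11}$ | $2\vartheta+h_{2\vartheta}(d_+)$ |
| $g_{01},\ g_{11}$ | $2\vartheta+h_\vartheta(d_0)$ |

The last exponent exceeds the first. Substituting into (7) proves (8).

Now put $\lambda=\min(d_+,d_-)/4=(1-|\rho|)(3+|\rho|)r/8$. By (6), $\vartheta+h_{2\vartheta}(d_+)\ge d_+/4$. Since $2+2|\rho|<3+|\rho|<4+4|\rho|$, we also have

$$\frac{(1-\rho^2)r}4<\lambda<\frac{(1-\rho^2)r}2.$$

Thus the last three entries of the minimum in (8) are at least $\lambda$, which proves (9). For $\rho\ge0$ we have $d_-/4=\lambda$, so equality holds.

The equalities in (10) are Proposition 3.1. By (6) and the last display, $\lambda>h_\vartheta((1-\rho^2)r)$. By monotonicity, $h_\vartheta(d_0)\ge h_\vartheta((1-\rho^2)r)$, and this is strict when $\rho\ne0$ and $d_0>\vartheta$. With (9), this proves (10) and its strictness. ∎

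### A.6 Proof for Propositions 3.3 and 3.4

In both cases $\omega=2$. Under the grouped prior, the posterior again depends only on $V$. This vector has covariance $2I$ and mean $0$ or $\tau_p(1,1,1)$. Lemma A.2 gives $\mathcal B=L_pp^{-\vartheta-h_\vartheta(3r/2)}$.

Since $h_\vartheta(3r/2)\le3r/8<r/\omega$, equation (7) gives $f_{M^\star}=1-\vartheta-h_\vartheta(3r/2)$. Proposition 3.1 and the monotonicity of $h_\vartheta$ complete the proof of Proposition 3.3.

In Proposition 3.4, the misspecified statistic is a function of $(x_j,z_j)$. Its error is therefore at least $\widetilde{\mathcal B}=L_pp^{-\vartheta-h_\vartheta(r)}$. ∎

## B Counterexamples

In all four examples, $q=0.1$, the first half is uninformative, and $\tilde s_j=-s_j$. The magnitudes $|s_j|$ are i.i.d. uniform on $(0,1)$ and independent of everything else, so only the signs need to be specified. Unless stated otherwise, features are independent and null signs are fair.

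A *strong signal* is a non-null feature with $\mathbb P(s_j>0)=1-j/p^3$. The terms $j/p^3$ serve only to remove ties.

**Example B.1 (True discoveries at fixed $\epsilon$).** Take three groups of $n$ features.

- Group I consists of strong signals.
- In group II, each feature is a strong signal with probability $1/3$ and is null otherwise. Hence $\mathbb P(s_j>0)\to2/3$.
- Group III consists of non-nulls with $\mathbb P(s_j>0)=3/5-j/p^3$.

GLL's three assumptions hold, and $p_1/p\ge2/3$. The statistic $M^\star$ always guesses the positive value and ranks the groups I, II, III. Let $M$ make the same guesses in the order I, III, II.

At level $a\in\{0.1,0.11\}$, group I builds a surplus $aN_+-N_-=an+o_P(n)$. On average, a feature of group II uses $(1-2a)/3$ of this surplus and yields $1/3$ of a true discovery. A feature of group III uses $(2-3a)/5$ and yields $3/5$.

By the law of large numbers, $M^\star$ at level $0.11$ makes $(1+11/78)n+o_P(n)$ true discoveries. At level $0.1$, $M$ makes $(1+3/17)n+o_P(n)$. Since $3/17>11/78$, the difference $J_{0.01}$ converges to a negative constant.

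**Example B.2 (Assumption 2.2 in part (c)).** Take $10n$ strong signals and $n$ further features, each independently non-null with probability $1/2$. Let $\xi$ be an unobserved fair sign, independent of $\theta$. Given $(\theta,\xi)$, the further signs are independent. They have mean $\xi/2$ for nulls and $1/4-j/p^3-\xi/2$ for non-nulls.

Given $\theta$, each null sign is fair, so Assumption 2.1 holds. Given $\xi$, the signs are independent with positive means that do not depend on $\xi$. They are therefore unconditionally independent, so GLL's Assumption 2.3 holds and $M^\star$ always guesses the positive value.

Let $M$ have positive scores and reverse the guesses on the $n$ further features. With probability tending to one, it has at least $10n$ correct guesses and at most $n$ wrong ones, so it selects all its correct guesses. When $\xi=1$, it finds $5n/16+o_P(n)$ of the further non-nulls. At any level, $M^\star$ finds at most $3n/16+o_P(n)$ of them. So the version of (5) in probability fails.

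**Example B.3 (Zero scores).** Take $n$ strong signals and $n$ non-nulls with fair signs. The latter have $M_j^\star=0$ and are not selected at any level. A competitor that ranks them second, with positive scores, finds $n/9+o_P(n)$ of them as well as the strong signals. So (5) fails.

**Example B.4 (The hypothesis for FDP control).** Let all features be null, and take $M_j=s_j$. Nothing exceeds the threshold $1$, so the FDP there is zero and the hypotheses of GLL's Proposition 2.1 hold. With probability $1/2$, the statistic of largest magnitude is positive. SeqStep then makes a discovery, and its FDP equals $1$.

Zhang (2026) uses hidden common signs and early runs of positive signs, as in Examples B.2 and B.4, to exhibit failures of FDR control under dependence.
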